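# Sharp approximation rates for TV-Gaussian posteriors and an optimal smoothing of the TV term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference with a TV-Gaussian (TG) prior is formulated in a function space, but computed with a finite number $N$ of coordinates. Yao, Hu and Li proved that the truncated posteriors converge in the Hellinger distance. General stability theory bounds the error by $\sqrt{a_N}$, where $a_N$ is the mean square truncation error in $H^1$. In this work we determine the exact order of the error caused by the TV term, for periodic reference measures of Matérn or squared exponential type in every dimension. Apart from one logarithmic case, it is $a_N+\sqrt{a_N}/N$. We also determine the error of an explicitly smoothed TV term. For Matérn reference measures we prove that no function of any $N$ linear functionals achieves a better order. Bounded domains are treated as well.

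*Keywords:* Bayesian inference, Gaussian measure, Hellinger distance, total variation, Wiener chaos.

## 1 Introduction

Total variation (TV) is a standard penalty for recovering functions with edges, but the corresponding discrete priors are not discretization invariant [8]. Yao, Hu and Li [17] therefore used the TV term to reweight a Gaussian measure on $H^1$. Their main approximation result [17, Theorem 2.3 and Corollary 2.4] states that finite dimensional approximations of the resulting posterior converge in the Hellinger distance. It gives no rate. The argument has since been adapted to fractional TV terms [15] and to topological penalties [16].

Two general theories provide rates. The first bounds the Hellinger distance by the $L^2$ error of the potential, see [14] and [12, Theorem 5]. For the TV term it yields $O(\sqrt{a_N})$, where $a_N=\mathbb E\|u-u_N\|_{H^1}^2$. For a Matérn field in dimension $d$ whose gradient has smoothness $\alpha$, this is $O(N^{-\alpha/d})$. Lower bounds in terms of the difference of two potentials were obtained in [3]. The second theory averages over the discarded coordinates and applies a Poincaré or logarithmic Sobolev inequality [1, 2, 9, 18]. Combined with the Lipschitz continuity of TV, the bound in [2, Theorem 2.4] yields $O(N^{-\alpha/d-1/2})$ for the marginalized density. To our knowledge, the true order has not been found for either kind of approximation of the TG posterior.

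We find both orders. On the torus, plain truncation of the TV term has error of exact order
$$N^{-\min\{2\alpha/d,\;\alpha/d+1\}},$$
with an extra factor $(\log N)^{1/4}$ if $d=\alpha=1$. Replacing $|\nabla u_N|$ by a Gaussian smoothing of it improves the order precisely when $\alpha<d$, and always gives the best order possible with $N$ linear functionals. In the plane with $\alpha=1/2$, for instance, the two general bounds are $N^{-1/4}$ and $N^{-3/4}$. The true errors of the plain and the smoothed truncation are $N^{-1/2}$ and $N^{-1}\sqrt{\log N}$.

The work thus makes two contributions: matching upper and lower rates in the approximation theorem of [17], and an explicit approximation that is optimal in order. Section 2 derives these results from a variance estimate, which is proved in section 3. Section 4 gives examples, including bounded domains, and section 5 concludes.

## 2 Approximation of the TV-Gaussian posteriors

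We start with general hybrid priors and then specialize to the TV term.

### 2.1 Problem setup

Let $X$ be a separable Hilbert space and $B_r=\{\|u\|_X\le r\}$. Let $\mu_0=N(0,C_0)$, with $C_0$ injective and of trace class. The symbols $\mathbb E$, $\operatorname{Var}$ and $\|\cdot\|_2$ refer to $\mu_0$. For a potential $\Psi$, we write $\mu[\Psi]$ for the probability measure proportional to $e^{-\Psi}\mu_0$. Given a forward map $G$, finite dimensional data $y$, a noise covariance $\Sigma$ and a regularization term $R$, the posterior is
$$\mu^y=\mu[\Phi+R],\qquad \Phi(u)=\tfrac12|\Sigma^{-1/2}(G(u)-y)|^2 .$$
We use $d_{\rm Hell}(\mu,\nu)=2^{-1/2}\|\sqrt{d\mu/d\mu_0}-\sqrt{d\nu/d\mu_0}\|_2$. Constants implicit in $\lesssim$ and $\asymp$ never depend on the truncation level.

**Assumptions A.1.** The potential $\Psi$ is measurable, and

(i) $\Psi\ge0$;

(ii) for each $r>0$ there is $\kappa(r)<\infty$ with $\Psi\le\kappa(r)$ on $B_r$.

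All potentials in [17, Theorem 2.3] satisfy these conditions with a common $\kappa$.

### 2.2 A two-sided bound for general hybrid priors

**Theorem 2.1.** *Let $\Psi,\Psi'$ satisfy Assumptions A.1 with the same $\kappa$, and let $D=\Psi-\Psi'$. For every $r>0$,*
$$C(r)^{-1}\inf_{s\in\mathbb R}\|1_{B_r}(D-s)\|_2\le d_{\rm Hell}(\mu[\Psi],\mu[\Psi'])\le C\inf_{s\in\mathbb R}\|\min\{1,|D-s|\}\|_2 ,$$
*where the constants depend on the potentials only through $\kappa$.*

**Proof.** Put $f=e^{-\Psi/2}$ and $f'=e^{-\Psi'/2}$. Both norms $\|f\|_2,\|f'\|_2$ lie in $[z_0,1]$, with $z_0>0$ depending only on $\mu_0$ and $\kappa$. For $s\ge0$,
$$\sqrt2\,d_{\rm Hell}\le \frac{2\|f-e^{-s/2}f'\|_2}{\|f\|_2}\le\frac2{z_0}\|\min\{1,|D-s|\}\|_2 .$$
For $s<0$ we exchange $f$ and $f'$.

Next choose $s$ so that $e^{-s/2}=\|f\|_2/\|f'\|_2\ge z_0$. Then $\sqrt2\,d_{\rm Hell}\ge\|f-e^{-s/2}f'\|_2$. On $B_r$ the mean value theorem gives $|f-e^{-s/2}f'|\ge\frac12z_0e^{-\kappa(r)/2}|D-s|$. ∎

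This is a localized form of the estimates in [3, 12]. It contains [17, Theorem 2.3], whose hypothesis implies $D\to0$ in probability. It also shows that the error is governed by the fluctuation of $D$, which can be much smaller than $D$ itself.

### 2.3 The TV term

Let $X=H^1(\Omega)$ with $\|u\|_X^2=\int_\Omega(u^2+|\nabla u|^2)\,dx$. Let $u_N$ be the projection of $u$ on the first $N$ vectors of an orthonormal eigenbasis of $C_0$. For $\lambda>0$ define
$$R(u)=\lambda\int_\Omega|\nabla u|\,dx,\quad R_N(u)=R(u_N),\quad \bar R_N=\mathbb E[R\mid u_N],\quad a_N=\mathbb E\|u-u_N\|_X^2 .$$
Conditional averages of a potential, such as $\bar R_N$, are used in [1, 2]. We first show that the bound $\sqrt{a_N}$ is never sharp.

**Proposition 2.2.** *For every bounded open $\Omega\subset\mathbb R^d$, every such $\mu_0$, and every $\Phi$ satisfying Assumptions A.1,*
$$d_{\rm Hell}(\mu^y,\mu[\Phi+R_N])=o(\sqrt{a_N}).$$

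**Proof.** Let $(\gamma_j,\psi_j)$ be the eigenpairs and $\partial_j$ the derivative along $\psi_j$. As $R$ is Lipschitz, $\sum_j\mathbb E(\partial_jR)^2<\infty$. The Gaussian Poincaré inequality in the discarded coordinates gives
$$\|R-\bar R_N\|_2^2\le\sum_{j>N}\gamma_j\mathbb E(\partial_jR)^2=o(a_N).$$
Put $s_N(x)^2=\sum_{j>N}\gamma_j|\nabla\psi_j(x)|^2$, so that $\int s_N^2\le a_N$. A centered random vector $w$ with $\mathbb E|w|^2=s^2$ satisfies
$$0\le\mathbb E|v+w|-|v|\le\sqrt{|v|^2+s^2}-|v|\le s\min\{1,s/|v|\}.$$
By the Cauchy–Schwarz inequality,
$$\|\bar R_N-R_N\|_2^2\le\lambda^2a_N\int_{\{s_N>0\}}\mathbb E\min\{1,s_N^2/|\nabla u_N|^2\}\,dx .$$
For almost every $x$ with $s_0(x)>0$, we have $s_N(x)\to0$ and $\nabla u_N(x)\to\nabla u(x)\ne0$ almost surely. The integral therefore tends to zero, and Theorem 2.1 applies. ∎

For the exact rates we take $\Omega=\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to one.

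**Assumptions A.2.** The covariance function of $\mu_0$ is $\sum_{k\in\mathbb Z^d}c_ke^{ik\cdot(x-x')}$, where $c_k>0$ depends only on $|k|$. One of the following holds.

(i) *Matérn type:* $c_k\asymp(1+|k|)^{-2\alpha-2-d}$ for some $\alpha\in(0,\infty)$.

(ii) *Smooth type:* $c_k=O(|k|^{-p})$ for every $p$, and $\sum_{|k|>K}|k|^2c_k\lesssim\sum_{K<|k|\le2K}|k|^2c_k$ for $K\ge1$. In this case we set $\alpha=\infty$.

Item (i) covers every periodic Matérn measure supported on $H^1$. Item (ii) covers the periodized squared exponential covariance.

We keep the frequencies $|k|\le K$, whose number is $N\asymp K^d$. In the Matérn case $a_N\asymp K^{-2\alpha}$. By symmetry, $\nabla(u-u_N)(x)\sim N(0,\sigma_N^2I)$ with $\sigma_N^2=d^{-1}\sum_{|k|>K}|k|^2c_k$. Thus $\bar R_N$ is an explicit smoothed TV term:
$$\bar R_N(u)=\lambda\int\varphi_{\sigma_N}(\nabla u_N)\,dx,\qquad\varphi_\sigma(v)=\mathbb E|v+\sigma\xi|,\quad\xi\sim N(0,I_d).\tag{1}$$
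Our rates are expressed through
$$\delta_N=\sqrt{\frac{a_N\,\vartheta(K)}N},\qquad
\vartheta(L)=\begin{cases}
L^{-d},&\alpha>\max\{1,d/2\},\\
L^{-2\alpha},&d\ge3,\ \alpha\le d/2,\\
L^{-2\alpha}\log(eL),&d=2,\ \alpha\le1,\\
L^{-\alpha},&d=1,\ \alpha<1,\\
L^{-1}\sqrt{\log(eL)},&d=\alpha=1.
\end{cases}\tag{2}$$
In all cases $\delta_N\gtrsim\sqrt{a_N}/N$. Unless $d=\alpha=1$, we also have $a_N+\delta_N\asymp a_N+\sqrt{a_N}/N$.

We call a $\sigma$-algebra $\mathcal G$ *admissible* if it is generated by $u_N$ and, in the Matérn case only, by at most $N$ further linear functionals. These may be any elements of the $L^2(\mu_0)$-closure of $X^*$, for example point values.

**Proposition 2.3.** *Under Assumptions A.2, for all large $K$ and all admissible $\mathcal G$,*
$$\mathbb E\operatorname{Var}(R\mid\mathcal G)\asymp\delta_N^2,\qquad\operatorname{Var}(R-R_N)\asymp a_N^2+\delta_N^2 .$$
*The constants and the threshold for $K$ are uniform in $\mathcal G$, and over all radial spectra between $(c_k)$ and $(2c_k)$.*

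The proof occupies section 3. We now state the main result.

**Theorem 2.4.** *Let $\Phi$ satisfy Assumptions A.1 and $\mu_0$ satisfy Assumptions A.2. The following hold for all large $K$, with constants that depend on $\Phi$ only through $\kappa$.*

*(i) Plain truncation:* $\;d_{\rm Hell}(\mu^y,\mu[\Phi+R_N])\asymp a_N+\delta_N$.

*(ii) Smoothed truncation:* $\;d_{\rm Hell}(\mu^y,\mu[\Phi+\bar R_N])\asymp\delta_N$.

*(iii) Optimality: if $\nu=h\,e^{-\Phi}\mu_0$ is a probability measure and $h\ge0$ is measurable for an admissible $\mathcal G$, then $d_{\rm Hell}(\mu^y,\nu)\gtrsim\delta_N$, uniformly in $h$ and $\mathcal G$.*

**Proof.** The functions $R,R_N,\bar R_N$ are bounded by $\lambda(\|u\|_X+\sqrt{a_N})$, so they satisfy Assumptions A.1 uniformly. The upper bounds follow from Theorem 2.1 and Proposition 2.3.

For the lower bounds we show that, for some fixed $r$,
$$\inf_{s\in\mathbb R}\|1_{B_r}(R-R_N-s)\|_2\gtrsim a_N+\delta_N,\qquad\inf_Y\|1_{B_r}(R-Y)\|_2\gtrsim\delta_N,\tag{3}$$
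where $Y$ ranges over $\mathcal G$-measurable functions. We treat the two inequalities together, using an exchangeable pair $u,u'$ with marginals $\mu_0$.

- For the first, $u,u'$ are independent, $\Delta=(R-R_N)(u)-(R-R_N)(u')$, and $\varrho=a_N+\delta_N$.
- For the second, $u,u'$ are conditionally independent copies given $\mathcal G$, $\Delta=R(u)-R(u')$, and $\varrho=\delta_N$.

In both cases Proposition 2.3 gives $\mathbb E\Delta^2\ge c\varrho^2$.

Fix $\varepsilon>0$ with $4\varepsilon(1+|k|^2)c_k\le1$ for all $k$, and let $\mu_+=Z_+^{-1}e^{\varepsilon\|u_N\|_X^2}\mu_0$. The normalizing constant $Z_+$ is bounded in $K$. The measure $\mu_+$ is stationary and Gaussian, with a radial spectrum between $(c_k)$ and $(2c_k)$. Its modes $|k|>K$ are unchanged, and hence so are $a_N$, $\delta_N$ and $\bar R_N$. Proposition 2.3, applied to $\mu_+$, gives
$$\mathbb E\big[\Delta^2e^{\varepsilon\|u_N\|_X^2}\big]\le C\varrho^2 .\tag{4}$$
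Indeed, in the first case the left side is at most $2Z_+^2\operatorname{Var}_{\mu_+}(R-R_N)$. In the second case $u_N=u_N'$, and it is at most $4Z_+\mathbb E_{\mu_+}(R-\bar R_N)^2$.

If $u\notin B_r$, then $\|u_N\|_X>r-1$ or $\|u-u_N\|_X>1$. For every $p\ge1$, the latter event has probability at most $\mathbb E\|u-u_N\|_X^{2p}\le C_pa_N^p$. Also, $\mathbb E\Delta^4$ is bounded. By (4), exchangeability and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\Delta^2(1-1_{B_r}(u)1_{B_r}(u'))\big]\le2Ce^{-\varepsilon(r-1)^2}\varrho^2+C_p'a_N^{p/2}.$$
Since $a_N$ decays at least polynomially and $\varrho^2\gtrsim a_N/N^2$, the last term is $o(\varrho^2)$ for large $p$. For a large fixed $r$ we obtain
$$\mathbb E[\Delta^21_{B_r}(u)1_{B_r}(u')]\ge c\varrho^2/2.$$
The left side is at most $4\|1_{B_r}(R-R_N-s)\|_2^2$ in the first case, and at most $4\|1_{B_r}(R-Y)\|_2^2$ in the second. This proves (3), and Theorem 2.1 completes (i).

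For (iii), let $Z=\mathbb Ee^{-\Phi-R}\le1$. Then
$$2d_{\rm Hell}(\mu^y,\nu)^2=Z^{-1}\mathbb E\big[e^{-\Phi}(e^{-R/2}-\sqrt{Zh})^2\big].$$
On $B_r$ we have $e^{-R/2}\in[e^{-\lambda r/2},1]$. Let $e^{-Y/2}$ be the point of this interval nearest to $\sqrt{Zh}$. Then $Y$ is $\mathcal G$-measurable, and
$$2d_{\rm Hell}(\mu^y,\nu)^2\ge\tfrac14e^{-\kappa(r)-\lambda r}\|1_{B_r}(R-Y)\|_2^2\gtrsim\delta_N^2 .$$
The lower bound in (ii) is a special case. ∎

Theorem 2.4 needs no continuity of the forward map, because it keeps $\Phi$ exact. We next truncate $\Phi$ too, as in [17, Corollary 2.4].

**Corollary 2.5.** *In the setting of Theorem 2.4, let $\Phi_N(u)=\Phi(u_N)$ and suppose that $\|\Phi-\Phi_N\|_2=o(\delta_N)$. Then*
$$d_{\rm Hell}(\mu^y,\mu[\Phi_N+R_N])\asymp a_N+\delta_N,\qquad d_{\rm Hell}(\mu^y,\mu[\Phi_N+\bar R_N])\asymp\delta_N .$$
*In the Matérn case, $\inf_\nu d_{\rm Hell}(\mu^y,\nu)\asymp\delta_N$, where $\nu$ ranges over all probability measures whose $\mu_0$-density is a function of $N$ linear functionals.*

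**Proof.** By Theorem 2.1, replacing $\Phi$ by $\Phi_N$ moves each of $\mu^y$, $\mu[\Phi+R_N]$ and $\mu[\Phi+\bar R_N]$ by $o(\delta_N)$. This gives the first two claims and the upper bound in the third. Any $\nu$ in the infimum can be written as $he^{-\Phi_N}\mu_0$, with $h$ measurable for an admissible $\mathcal G$. Theorem 2.4(iii), applied to $\Phi_N$, gives $d_{\rm Hell}(\mu[\Phi_N+R],\nu)\gtrsim\delta_N$. The triangle inequality finishes the proof. ∎

**Remark 2.6.** The hypothesis on $\Phi_N$ holds in each of the following situations.

(a) For some $p$ and some $s>d-1$,
$$|G(u)-G(v)|\le C(1+\|u\|_X+\|v\|_X)^p\|u-v\|_{H^{-s}}.$$
Then $\|\Phi-\Phi_N\|_2\lesssim K^{-s-1}\sqrt{a_N}=o(\sqrt{a_N}/N)$.

(b) The measure $\mu_0$ is of Matérn type, and $G$ is linear and bounded on $H^{1-d/2}$. Each component of $G$ then has Fourier coefficients $g_k$ with $\sum_{k\ne0}|k|^{d-2}|g_k|^2<\infty$. Thus $\sum_{|k|>K}c_k|g_k|^2=o(a_N/N^2)$, while $\|\Phi-\Phi_N\|_2^2\lesssim\mathbb E|G(u-u_N)|^2$.

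Without the hypothesis, the upper bounds remain valid after adding $C\|\Phi-\Phi_N\|_2$.

## 3 Variance of the TV term

We now prove Proposition 2.3. The idea is to express each Wiener chaos component of $R$ through a random walk of frequencies, whose steps are dependent when $d\ge2$.

By homogeneity and radial symmetry we may assume that $\lambda=1$ and $\sum_kc_kkk^T=I$. Define
$$m_k=|k|^2c_k,\qquad t=\sum_{|k|>K}m_k\asymp a_N,\qquad\omega(L)=\sum_km_k\min\{1,|k|^2/L^2\}.$$
We have $t\le\omega(K)$, and $\omega=d$ on $(0,1]$. For real $n\ge1$, define $L_n\ge1$ by $\omega(L_n)=1/n$. Direct summation gives the following orders for $L\ge1$.

| | $\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| $\omega(L)$ | $L^{-2\alpha}$ | $L^{-2}\log(eL)$ | $L^{-2}$ |
| $L_n$ | $n^{1/(2\alpha)}$ | $\sqrt{n\log(en)}$ | $\sqrt n$ |

With $\beta=\min\{\alpha,1\}$ it follows that
$$(L/L')^2\le\omega(L')/\omega(L)\lesssim(L/L')^\beta,\qquad1\le L\le L'.\tag{5}$$
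Let $\ell(L)=\log(eL)$ if $d=2$, and $\ell(L)=1$ otherwise. Then
$$\vartheta(L)\asymp\omega(L)^{d/2}+L^{-2\alpha}\ell(L),\tag{6}$$
where the last term is absent if $\alpha=\infty$. All constants below depend only on $d$, on $\alpha$, on the constants in Assumptions A.2 and on lower bounds for finitely many $c_k$. This gives the uniformity claimed in Proposition 2.3.

### 3.1 A random walk of frequencies

For a unit tensor $T\in(\mathbb R^d)^{\otimes n}$ define
$$\mathbb P_T(k_1,\dots,k_n)=\langle T,k_1\otimes\dots\otimes k_n\rangle^2\prod_{i=1}^nc_{k_i},\qquad S=k_1+\dots+k_n .$$
Our normalization makes $\mathbb P_T$ a probability measure on $(\mathbb Z^d)^n$. We use two properties repeatedly.

- Given some of the steps, the others have law $\mathbb P_{T'}$, where $T'$ is the normalized contraction of $T$ with the given steps.
- Given all the other steps, and hence given any subset of them, a step has a symmetric law whose mass at $k$ is at most $m_k$.

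**Lemma 3.1.** *The following bounds hold uniformly in $n$ and $T$.*

*(i) $\mathbb P_T(S=k)\lesssim L_n^{-d}$ for all $k$.*

*(ii) There are $n_0,\zeta>0$ such that $\mathbb P_T(S=k)\gtrsim L_n^{-d}$ if $n\ge n_0$ and $|k|\le\zeta L_n$.*

*(iii) For each integer $p\ge1$ and each $k\ne0$,*
$$\mathbb P_T(S=k)\le n\sup_{|j|>|k|/(4p)}m_j+C_pL_n^{-d}\big(n\,\omega(|k|)\big)^p .$$

**Proof.** The characteristic function of $S$ is
$$\phi(x)=\langle T,\rho(x)^{\otimes n}T\rangle,\qquad\rho(x)=\sum_kc_kkk^T\cos(k\cdot x).$$
We claim that, for $0\ne x\in[-\pi,\pi]^d$ and in the sense of quadratic forms,
$$I-\rho(x)\asymp\omega(1/|x|)\,I,\qquad I+\rho(x)\gtrsim I.\tag{7}$$
The upper bound follows from $1-\cos s\le2\min\{1,s^2\}$. For $I+\rho$, keep the frequencies $e_j$ and $2e_j$, where $e_j$ are the coordinate vectors. It suffices to note that $2+\cos s+\cos2s$ has a positive minimum.

For the lower bound on $I-\rho$, fix a unit vector $v$, and choose $i,j$ maximizing $|v_i|$ and $|x_j|$. Both $k=2e_i$ and $k=2e_i+e_j$ satisfy $|k\cdot v|\ge d^{-1/2}$. For one of them, $k\cdot x$ has distance at least $|x_j|/2$ from $2\pi\mathbb Z$. Hence $v^T(I-\rho(x))v\gtrsim|x|^2$. This suffices if $\alpha>1$, or if $|x|$ is bounded below.

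Now let $\alpha\le1$ and let $x$ be small. For a small fixed $c$, at least half of the lattice points in every large dyadic shell satisfy both $|k\cdot v|\ge c|k|$ and $|k\cdot x|\ge c|k||x|$. Therefore
$$v^T(I-\rho(x))v\ge\tfrac13\sum_{|k|\le1/|x|}c_k(k\cdot v)^2(k\cdot x)^2\gtrsim|x|^2\sum_{0<|k|\le1/|x|}|k|^{2-2\alpha-d}\asymp\omega(1/|x|).$$
This proves (7).

By (5) and (7), $|\phi(x)|\le\|\rho(x)\|^n\lesssim\exp(-c(L_n|x|)^\beta)$. Thus
$$\int|\phi|\,dx\lesssim L_n^{-d},\qquad\int|x||\phi|\,dx\lesssim L_n^{-d-1},$$
and Fourier inversion gives (i).

On a fixed neighborhood of zero we have $\rho(x)\ge(1-C\omega(1/|x|))I\ge0$, so $\phi\ge0$ there. For large $n$ we also have $\phi(x)\ge(1-C/n)^n\gtrsim1$ when $|x|\le1/L_n$. Outside the neighborhood, $|\phi|\lesssim e^{-cL_n^\beta}$. Hence $\mathbb P_T(S=0)\gtrsim L_n^{-d}$ for large $n$. Since $|\mathbb P_T(S=k)-\mathbb P_T(S=0)|\lesssim|k|L_n^{-d-1}$, (ii) follows.

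For (iii) we use the truncation of Fuk and Nagaev [4] and the stopping argument of Hoffmann-Jørgensen [5]. Put $z=|k|/(4p)$. The event $\{S=k,\ |k_i|>z\}$ has probability at most $\sup_{|j|>z}m_j$, because the other steps determine $k_i$. This accounts for the first term.

Suppose that $S=k$ and all steps have length at most $z$. Then $n\ge4$, and one of the two halves of the walk has a sum of length at least $2pz$. Given that half, the other takes the required value with probability $O(L_n^{-d})$, by (i) and (5).

Within one half, the variables $k_i1\{|k_i|\le z\}$ are martingale differences with conditional second moments at most $z^2\omega(z)$. By Doob's inequality, after any stopping time their partial sums move further than $z$ with conditional probability at most $n\omega(z)$. When this first happens, they have moved by at most $2z$. A displacement of $2pz$ thus requires $p$ successive moves of this kind. Its probability is at most $(n\omega(z))^p\le(16p^2n\omega(|k|))^p$. ∎

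### 3.2 The chaos expansion

Let $W$ be white noise on $\mathcal H=L^2(\mathbb T^d)$, and let $H_n$ be the probabilists' Hermite polynomials. We use two standard facts [6, Chapter 4].

- The square integrable functions of $W$ are isometric to $\bigoplus_n\mathrm{Sym}^n\mathcal H$, with $H_n(W(g))/\sqrt{n!}$ corresponding to $g^{\otimes n}$ for unit vectors $g$.
- For an orthogonal projection $P$, conditioning on $\{W(g):g\in\operatorname{ran}P\}$ acts as $P^{\otimes n}$ on the $n$th component.

Chaos expansions of the total variation are studied in [10]. We use the averaging over directions that Stecconi and Todino [13] employ for nodal volumes.

Let $\chi_k$ be the Fourier basis of the complexification of $\mathcal H$, and realize $u(x)$ as $W(\sum_k\sqrt{c_k}e^{-ik\cdot x}\chi_k)$. For $\theta\in S^{d-1}$ we have $\theta\cdot\nabla u(x)=W(g_{x,\theta})$, with the real unit vector
$$g_{x,\theta}=-i\sum_k(\theta\cdot k)\sqrt{c_k}\,e^{-ik\cdot x}\chi_k .$$
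If $d\theta$ is the uniform probability on the sphere, then $|v|=C_d\int|\theta\cdot v|\,d\theta$. Moreover, $|s|=\sum_n\eta_nH_n(s)/\sqrt{n!}$, where $\eta_n=0$ for odd $n$ and
$$\eta_n^2=\frac2\pi\frac{((n-3)!!)^2}{n!}\asymp n^{-5/2}\quad\text{for even }n\ge2.$$
From now on, sums over the chaos order run over even $n\ge2$. The $n$th component of $R$ is
$$f_n=C_d\eta_n\iint g_{x,\theta}^{\otimes n}\,d\theta\,dx.$$

The tensor $U_n=\int\theta^{\otimes n}d\theta$ is symmetric and invariant under orthogonal maps. Its norm satisfies $\|U_n\|^2=\iint(\theta\cdot\theta')^n\,d\theta\,d\theta'\asymp n^{-(d-1)/2}$. Put $T_n=U_n/\|U_n\|$ and $\mathbb P_n=\mathbb P_{T_n}$. The Fourier coefficients of $f_n$ then satisfy
$$|\hat f_n(k_1,\dots,k_n)|^2=b_n\,\mathbb P_n(k_1,\dots,k_n)\,1\{S=0\},\qquad b_n=C_d^2\eta_n^2\|U_n\|^2\asymp n^{-2-d/2}.\tag{8}$$
An admissible $\mathcal G$ corresponds to a projection $P$ of rank at most $2N$, and
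$$\mathbb E\operatorname{Var}(R\mid\mathcal G)=\sum_nV_n,\qquad V_n=\|f_n\|^2-\|P^{\otimes n}f_n\|^2\ge0.\tag{9}$$
For $\mathcal G=\sigma(u_N)$ this is the projection $P_N$ on the modes $|k|\le K$.

### 3.3 The conditional variance

**Lemma 3.2.** *For admissible $\mathcal G$ and large $K$, $\;\mathbb E\operatorname{Var}(R\mid\mathcal G)\lesssim\delta_N^2$.*

**Proof.** It suffices to take $\mathcal G=\sigma(u_N)$. Define $\Gamma(k)=\sum_nnb_n\sup_T\mathbb P_T(S=k)$, where $T$ ranges over unit tensors of order $n-1$. By (8), (9) and conditioning on a long step,
$$\mathbb E\operatorname{Var}(R\mid u_N)=\sum_nb_n\mathbb P_n\big(S=0,\ \max_i|k_i|>K\big)\le\sum_{|k|>K}m_k\Gamma(k).$$
The lemma therefore follows from
$$\Gamma(k)\lesssim|k|^{-d}\vartheta(|k|),\qquad k\ne0.\tag{10}$$
As $\Gamma$ is bounded, we may take $|k|$ large. Put $n_*=1/\omega(|k|)\le|k|^2$, so that $L_{n_*}=|k|$. By Lemma 3.1(i), the orders $n>n_*$ contribute $O(|k|^{-d}n_*^{-d/2})$.

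For $n\le n_*$ we use Lemma 3.1(iii) with $p>d/\beta+d/2$. By (5), its second term contributes at most
$$C|k|^{-d}\sum_{n\le n_*}n^{-1-d/2}(n/n_*)^{p-d/\beta}\lesssim|k|^{-d}n_*^{-d/2}.$$
In the smooth case, the contribution of its first term decays faster than any power of $|k|$. In the Matérn case it is at most $C|k|^{-d-2\alpha}\sum_{n\le n_*}n^{-d/2}$. For $d\ge2$ the last sum is $O(\ell(|k|))$. For $d=1$ it is $O(\sqrt{n_*})$, and $|k|^{-2\alpha}\lesssim1/n_*$. In every case (6) gives (10). ∎

**Lemma 3.3.** *For admissible $\mathcal G$ and large $K$, $\;\mathbb E\operatorname{Var}(R\mid\mathcal G)\gtrsim\delta_N^2$.*

**Proof.** Let $\Lambda=\{k:K'<|k|\le2K'\}$. In the smooth case take $K'=K$. In the Matérn case take $K'\ge K$ to be a fixed multiple of $K$ with $\#\Lambda\ge4N$. Let $\Pi$ be the projection on the modes in $\Lambda$, and $Q$ the orthogonal projection on $\operatorname{ran}\Pi\cap\ker P$. With $q_k=\langle\chi_k,Q\chi_k\rangle\ge0$ we have
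$$\sum_{k\in\Lambda}q_km_k\gtrsim t.\tag{11}$$
In the smooth case $Q=\Pi$, and (11) is part of Assumptions A.2. In the Matérn case $\sum q_k\ge\#\Lambda-2N\ge2N$, and $m_k\asymp t/N$ on $\Lambda$.

Let $Q_i$ and $\Pi_i$ act on the $i$th tensor factor. For $0<\epsilon\le1$ we have $0\le P\le I-\epsilon Q$. Since the $Q_i$ are commuting projections,
$$P^{\otimes n}\le\prod_i(I-\epsilon Q_i)\le I-\epsilon\sum_iQ_i+\epsilon^2\sum_{i<j}Q_iQ_j .$$
Also $Q_iQ_j\le\Pi_i\Pi_j$. On the support of $\hat f_n$, the step $k_1$ is determined by the other steps. Hence only the diagonal of $Q$ enters $\langle f_n,Q_1f_n\rangle$, and (8) gives
$$\frac{V_n}{b_n}\ge\epsilon n\sum_{k\in\Lambda}q_k\mathbb P_n(k_1=k,\,S=0)-\epsilon^2n^2\,\mathbb P_n(k_1,k_2\in\Lambda,\,S=0).\tag{12}$$
We apply this in two ranges of $n$, one for each term of (6).

*High orders.* Put $n_*=1/\omega(K)$ and let $An_*\le n\le2An_*$. By (5), for a large fixed $A$ we have $\zeta L_{n-1}\ge2K'$ and $L_n\asymp K$. Orthogonal invariance of $T_n$ gives $\mathbb P_n(k_1=k)=m_k/d$. By conditioning and Lemma 3.1(i)–(ii), for $k\in\Lambda$,
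$$\mathbb P_n(k_1=k,\,S=0)\gtrsim m_k/N,\qquad\mathbb P_n(k_1,k_2\in\Lambda,\,S=0)\lesssim t^2/N .$$
As $nt\le2A$, (11) and (12) with a small fixed $\epsilon$ yield $V_n\gtrsim nb_nt/N$. Summing over this range gives
$$\sum_nV_n\gtrsim\frac tN\,\omega(K)^{d/2}.\tag{13}$$
This settles the smooth case.

*Low orders.* In the Matérn case let $2\le n\le K^{\beta/4}$. We claim that
$$\mathbb P_n(k_1=k,\,S=0)\gtrsim n\,(t/N)^2,\qquad k\in\Lambda.\tag{14}$$
To each $(k_3,\dots,k_n)$ associate the symmetric matrix
$$M=T_n(\cdot,\cdot,k_3,\dots,k_n)\prod_{i\ge3}\sqrt{c_{k_i}} .$$
Its squared Frobenius norm $\|M\|_F^2$ is the marginal probability of $(k_3,\dots,k_n)$. For a unit vector $v$, the sum of $(v^TMv)^2$ over all $(k_3,\dots,k_n)$ equals $\|T_n(v,v,\cdot)\|^2$, which does not depend on $v$. Since
$$\int(\theta^TM\theta)^2d\theta=\frac{(\operatorname{tr}M)^2+2\|M\|_F^2}{d(d+2)},$$
this sum is at least $2/(d(d+2))$.

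Let $J$ be the event that $|k_i|\le\sqrt K$ for all $i\ge3$. Then $\mathbb P_n(J^c)\lesssim nK^{-\alpha}=o(1)$. On $J$ put $k_2=-k-\sum_{i\ge3}k_i$, $v=k/|k|$ and $v'=-k_2/|k_2|$. As $|k_2+k|\le K^{3/4}$, we have $|k_2|\asymp K$ and $|v-v'|=o(1)$, uniformly. Hence
$$\mathbb P_n(k_1=k,\,S=0,\,J)=\sum_Jm_km_{k_2}(v^TMv')^2\gtrsim\frac{t^2}{N^2}\sum_J\Big(\tfrac12(v^TMv)^2-o(1)\|M\|_F^2\Big)\gtrsim\frac{t^2}{N^2}.$$
Any of the indices $2,\dots,n$ can play the role of the index $2$. The resulting events are disjoint and equally likely, which proves (14).

Conditioning on all steps except $k_2$ gives
$$\mathbb P_n(k_1,k_2\in\Lambda,\,S=0)\le t\max_{k\in\Lambda}m_k\lesssim t^2/N.$$
Thus (11), (12) and (14), with a small fixed $\epsilon$, yield $V_n\gtrsim n^2b_nt^2/N$. Summing over $n\le K^{\beta/4}$, we find $\sum_nV_n\gtrsim t^2\ell(K)/N$. Together with (6) and (13), this proves the lemma. ∎

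### 3.4 The cost of plain truncation

**Lemma 3.4.** *For large $K$, $\;t^2\lesssim\operatorname{Var}(\bar R_N-R_N)\lesssim t^2+\delta_N^2$.*

**Proof.** Put $\tau=1-t/d$. Then $\sum_{|k|\le K}c_kkk^T=\tau I$ and $\|P_Ng_{x,\theta}\|^2=\tau$. By homogeneity of the absolute value, the $n$th component of $R_N$ is $\tau^{(1-n)/2}P_N^{\otimes n}f_n$. That of $\bar R_N$ is $P_N^{\otimes n}f_n$. Therefore
$$\operatorname{Var}(\bar R_N-R_N)=\sum_n\big(\tau^{(1-n)/2}-1\big)^2b_n\,\mathbb P_n\big(S=0,\ \max_i|k_i|\le K\big).\tag{15}$$
The term $n=2$ gives the lower bound.

Let $n_1=\lceil1/t\rceil$. For $n\le n_1$, the first factor in (15) is $O(n^2t^2)$, and the probability is $O(L_n^{-d})$. For $n>n_1$ the first factor is at most $\tau^{1-n}$. The last $n-n_1$ steps all have length at most $K$ with probability $\tau^{n-n_1}$. Conditioning on them shows that the probability in (15) is $O(\tau^{n-n_1}L_{n_1}^{-d})$. Since $\tau^{-n_1}$ is bounded, (15) is at most
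$$Ct^2\sum_{n\le n_1}n^{-d/2}L_n^{-d}+Cn_1^{-1-d/2}L_{n_1}^{-d}\lesssim t^2\sum_{n\le n_1}n^{-d/2}L_n^{-d}.$$
The last sum is bounded if $d\ge2$ or $\alpha<1$. If $d=\alpha=1$, the bound is $t^2\sqrt{\log K}\asymp\delta_N^2$. If $d=1$ and $\alpha>1$, it is $t^2\log(1/t)\lesssim tK^{-2}\asymp\delta_N^2$. ∎

Lemmas 3.2 and 3.3 give the first assertion of Proposition 2.3. The second follows from these lemmas, Lemma 3.4 and the identity
$$\operatorname{Var}(R-R_N)=\mathbb E\operatorname{Var}(R\mid u_N)+\operatorname{Var}(\bar R_N-R_N).$$

## 4 Examples

### 4.1 Periodic signals and images

For $d\le2$ and a Matérn reference measure, Remark 2.6(b) covers every finite set of $L^2$-bounded linear observations, such as pixel averages or blurred samples. Some values of the rates are listed below.

| $d$ | $\alpha$ | general bound $\sqrt{a_N}$ | plain truncation | smoothed truncation (optimal) |
|---|---|---|---|---|
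| 1 | 1/2 | $N^{-1/2}$ | $N^{-1}$ | $N^{-5/4}$ |
| 1 | 3/2 | $N^{-3/2}$ | $N^{-5/2}$ | $N^{-5/2}$ |
| 2 | 1/2 | $N^{-1/4}$ | $N^{-1/2}$ | $N^{-1}\sqrt{\log N}$ |
| 2 | 1 | $N^{-1/2}$ | $N^{-1}$ | $N^{-3/2}\sqrt{\log N}$ |

For signals, the integrand in (1) is
$$\varphi_\sigma(v)=v\operatorname{erf}\!\Big(\frac v{\sigma\sqrt2}\Big)+\sigma\sqrt{\frac2\pi}\,e^{-v^2/(2\sigma^2)} .$$
The denoising example of [17] uses point observations and a squared exponential covariance. In its periodic version, $\|\Phi-\Phi_N\|_2^2\lesssim\sum_{|k|>K}c_k\lesssim a_N/N^2$. By Remark 2.6, the fully truncated posterior has error $O(\sqrt{a_N}/N)$.

### 4.2 A bounded domain

Let $\Omega$ be a nonempty Lipschitz domain whose closure lies in $(-\pi,\pi)^d$. We model the unknown as the restriction to $\Omega$ of a periodic field. Thus $X$, $\mu_0$ and $u_N$ remain as in Theorem 2.4, but the integrals in $R$, $R_N$ and $\bar R_N$ extend over $\Omega$ only.

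**Proposition 4.1.** *For $\mu_0$ of Matérn type and $\mathcal G=\sigma(u_N)$, Theorem 2.4 holds in this setting with $\vartheta(K)$ replaced by $\vartheta(K)+1/K$. In particular, unless $d=\alpha=1$, plain truncation has error of exact order $K^{-\min\{2\alpha,\ \alpha+(d+1)/2\}}$.*

**Proof.** In (8), the factor $1\{S=0\}$ becomes $w_S$, where $w_j=|\widehat{1_\Omega}(j)|^2$. We have $w_0>0$ and $\sum_jw_j\le1$. Since $\Omega$ is bounded and Lipschitz, for small $h>0$,
$$2\sum_jw_j(1-\cos(hj_i))=|\Omega\,\triangle\,(\Omega+he_i)|\asymp h,\qquad i=1,\dots,d.\tag{16}$$
Averaging over $0<h<2\sqrt d/L$ gives $\sum_{|j|>L}w_j\lesssim1/L$, and hence $\sum_{|j|\le L}|j|^2w_j\lesssim L$. For $h=1/(\sqrt A\,L)$, the frequencies outside $L<|j|\le AL$ therefore contribute $O(h/\sqrt A)$ to (16). For a large fixed $A$ and all large $L$, it follows that
$$\sum_{L<|j|\le AL}w_j\gtrsim1/L.\tag{17}$$

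By (10), $\Gamma$ is summable. The argument of Lemma 3.2 gives
$$\mathbb E\operatorname{Var}(R\mid u_N)\le\sum_{|k|>K}m_k\sum_jw_j\Gamma(j-k)\lesssim\frac tN\Big(\sum_{|j|>K/2}w_j+\sum_{|l|>K/2}\Gamma(l)\Big)\lesssim\frac tN\Big(\frac1K+\vartheta(K)\Big).$$

For the reverse inequality, the terms with $S=0$ contribute at least $c\,t\vartheta(K)/N$, by Lemma 3.3. Next, for $2K<|j|\le2AK$, choose $i$ maximizing $|j_i|$. As $T_2=I/\sqrt d$,
$$\mathbb P_2(j-e_i,\,e_i)=c_{j-e_i}c_{e_i}(j_i-1)^2/d\gtrsim t/N.$$
By (17), the second chaos contributes at least $c\,t/(NK)$.

Lemma 3.4 remains valid, because Lemma 3.1(i) is uniform in $k$, $\sum_j w_j\le1$ and $w_0>0$. Hence Proposition 2.3 holds with the modified $\vartheta$, and the proof of Theorem 2.4 applies unchanged. ∎

## 5 Conclusions

We have replaced the qualitative convergence theorem for TG posteriors by matching upper and lower rates. For periodic Matérn reference measures, the smoothed term (1) is optimal in order among all functions of $N$ linear functionals. Plain truncation is optimal exactly when $\alpha\ge d$. Smoothing of the TV penalty [11] is a familiar computational device in inverse problems [7]. With the width $\sigma_N$, and for $\alpha<d$, it also brings the computed posterior closer to the unsmoothed one.

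Some questions remain open. The exact orders were proved for stationary reference measures, while for general ones we proved only the bound $o(\sqrt{a_N})$. We did not track the dependence of the constants on $\lambda$ and on the noise level. On bounded domains our lower bounds concern the Fourier modes, and bases adapted to the boundary may do better.
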